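\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,parskip}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\newcommand{\PM}{\mathbb{P}}
\newcommand{\QM}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}

\title{Sublinear Calibration of EXPected Similarity Estimation:\\
Estimating the Unseen for Every Similarity Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
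The anomaly detector EXPoSE scores a point by its expected kernel similarity to the data and raises an alarm if the score falls below a threshold. A constant number of samples gives the scores up to a fixed additive error, but on a dataset of $n$ points all scores can be of order $1/n$. We determine how many samples it takes to learn the \emph{distribution} of the scores on its own scale, which is what the choice of a threshold requires. For every nonnegative positive definite kernel, in every dimension and at every bandwidth, $\mathcal{O}(n/\log n)$ samples suffice, although a typical point may have no neighbor among them. For the usual kernels this is optimal. We find the exact limit of the minimax error, which turns out not to depend on the kernel, and the minimax rates for the whole score distribution and for the kernel entropy. This extends the theory of estimating the unseen from discrete distributions to general similarities. Without positive definiteness a linear number of samples can be necessary.

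\section{Introduction}

\emph{EXPected Similarity Estimation} (EXPoSE) \cite{SER16} assigns to a query $y$ the score
\[
\eta(y)=\E\,k(X,y)=\langle\phi(y),\mu[\PM]\rangle,\qquad X\sim\PM,
\]
where $\mu[\PM]$ is the kernel mean map of the data distribution. The query is reported as an anomaly if $\eta(y)\le\tau$. Schneider, Ertel and Palm \cite{SEP15} asked whether this detector can be made independent of the dataset size $n$. They showed that $\mathcal{O}(1/\epsilon^2)$ samples give a model $w$ with $\|w-\mu[\PM]\|\le\epsilon$, and they selected $\tau$ by cross-validation.

An additive guarantee leaves the question open when the scores are small. Since $\|\mu[\PM]\|^2=\E\,\eta(X)$, the model $w=0$ satisfies it as soon as the mean score is below $\epsilon^2$. With a narrow kernel or in high dimension the scores can be as small as $1/n$. Comparing even one score with $\tau$ then takes of order $1/\tau$ samples, because a smaller sample may contain nothing that is similar to the query.

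It is natural to expect that \emph{calibration}, that is, finding the fraction of the data which a threshold $\tau$ would flag, is at least as expensive. We show that it is cheaper, and we determine by how much.

\subsection{Contributions \& Related Work}

\begin{Definition}
The \emph{false alarm curve}, the \emph{effective size} and the \emph{kernel entropy} of $\PM$ are
\[
F(\tau)=\PM\big(\eta(X)\le\tau\big),\qquad
N(\PM)=\E\frac1{\eta(X)},\qquad
H(\PM)=\E\log\frac1{\eta(X)}.
\]
The error of an estimate $\hat F$ is $\dist(\hat F,F)=\int_0^1|\hat F(\tau)-F(\tau)|\,d\tau/\tau$.
\end{Definition}

Between two false alarm curves, $\dist$ is the Wasserstein distance of the log-scores, so it measures relative errors. A dataset of $n$ points has effective size at most $n$. For the \emph{equality kernel} $k(x,y)=\mathbf 1[x=y]$ the score of a point is its probability, $N(\PM)$ is the support size and $H(\PM)$ is the Shannon entropy.

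We prove three results for estimators that see $t$ samples. The upper bounds hold for every positive definite kernel with values in $[0,1]$ and unit diagonal. The lower bounds in (A) and (B) hold for every such kernel that has arbitrarily many nearly orthogonal points, for example the Gaussian kernel on the line.
\begin{itemize}
\item[(A)] \emph{The exact resolution limit} (Theorems \ref{thm:exact} and \ref{thm:exactlow}). Let $\tau=a/(t\log t)$ and let $f$ be even and continuous with compact support. The minimax absolute error for $\E f(\sqrt{\eta(X)/\tau})$, over all $\PM$, converges to the uniform distance from $f$ to the entire functions of exponential type $2\sqrt a$.
\item[(B)] \emph{The whole curve} (Theorems \ref{thm:curve} and \ref{thm:curvelow}). Over $N(\PM)\le N$, and for $t\gtrsim N/\log N$, the minimax value of $\E\dist(\hat F,F)$ is of order
\[
\sqrt{\frac{N}{t\,\log(2+N^3/t)}}.
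\]
\item[(C)] \emph{The entropy} (Theorems \ref{thm:entropy} and \ref{thm:entropylow}). In the same range, for the Gaussian kernel in dimension at least $\log^2N$, the minimax squared error for $H(\PM)$ is of order
\[
\Big(\frac{N}{t\log N}\Big)^2+\frac{\sqrt N}{t}.
\]
\end{itemize}
In particular, calibrating EXPoSE to a small fixed accuracy takes $\Theta(n/\log n)$ of the $n$ data points (Corollary \ref{cor:data}).

For the equality kernel these questions have a well-developed theory. Valiant and Valiant \cite{VV11a} discovered the $n/\log n$ phenomenon, and $\dist$ is their relative earthmover distance. The minimax squared error for the Shannon entropy is $(N/(t\log N))^2+\log^2N/t$ \cite{JVHW15,WY16}, so the term $\sqrt N/t$ in (C) is caused by the geometry of the kernel. Han, Jiao and Weissman \cite{HJW18} found the rate for the sorted probabilities, up to a subpolynomial factor near $t=N^3$. The duality between linear estimators and pairs of priors, which we use in (A), goes back to \cite{VV11b} and is developed further in \cite{PW19}. To our knowledge the closed form in (A) and the transition in (B) are new even for this kernel.

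These works rely on the independence of the counts of different symbols under Poisson sampling. For a general kernel the neighborhoods overlap, and one rare point may influence the scores of all others. Maurer \cite{Mau22} showed that even the expected missing mass is hard to estimate in general metric spaces. Our main tool is a variance inequality (Theorem \ref{thm:var}) which removes this obstacle for positive definite kernels. Apart from one explicit first-order term, the variance is bounded by the expression that one gets from independent counts, with constant one.

For general kernels, $N(\PM)$ and $e^{H(\PM)}$ are the diversities of order $0$ and $1$ of Leinster and Cobbold \cite{LC12}. The \emph{mean} score of a dataset can be estimated to relative error $\epsilon$ from $\Theta(\sqrt n/\epsilon^2)$ points \cite{BIMW21,SSX25}. Moments of the scores have been studied in the streaming model, where all data is read \cite{Zha26}, and plug-in thresholds for kernel density estimates in fixed dimension are analyzed in \cite{CPP13}. Smoothing with a band-limited function before inverting the noise is a standard device in deconvolution \cite{SC90}.

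\section{Problem Description}

\begin{Definition}
A \emph{similarity kernel} is a measurable positive definite kernel $k\colon\mathcal X\times\mathcal X\to[0,1]$ with $k(x,x)=1$ and a separable reproducing kernel Hilbert space. It is \emph{rich} if for all $K$ and $\gamma>0$ there are $K$ points whose pairwise similarities are at most $\gamma$.
\end{Definition}

The Gaussian, Laplace, Mat\'ern and rational quadratic kernels on $\Real^d$ are rich similarity kernels for every $d$ and every bandwidth. We write $\phi$ for the feature map and $X,X',Y,Y'$ for independent samples from $\PM$. The score $\eta(X)$ is almost surely positive. Indeed, the operator $\E[\mathbf 1[\eta(X)=0]\,\phi(X)\otimes\phi(X)]$ has Hilbert--Schmidt norm zero and trace $\PM(\eta(X)=0)$.

An estimator knows $k$ and receives $t$ independent samples from $\PM$. A dataset is identified with its empirical measure $\PM_n$. Each data point contributes $1/n$ to its own score, hence $N(\PM_n)\le n$.

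An estimate with $\dist(\hat F,F)\le\epsilon^2$ calibrates the detector at all levels at once. We may assume that $\hat F$ is a distribution function, because clipping and monotone rearrangement in $\log\tau$ do not increase the error of the estimators below. Its $\alpha$-quantile $\hat\tau$ satisfies
\[
F(e^{-\epsilon}\hat\tau)-\epsilon\le\alpha\le F(e^{\epsilon}\hat\tau)+\epsilon,
\]
since otherwise $|\hat F-F|>\epsilon$ on an interval of logarithmic length $\epsilon$.

\begin{Definition}
Let $B_\omega$ be the space of entire functions $g$ that are real on $\Real$ and for which $|g(z)|e^{-\omega|\Imag z|}$ is bounded. The \emph{best approximation error} of a bounded function $f$ is
\[
\Err_\omega(f)=\inf_{g\in B_\omega}\ \sup_{x\in\Real}|f(x)-g(x)|.
\]
\end{Definition}

If $f$ is continuous with compact support, then $\Err_\omega(f)=\Err_1(f(\cdot/\omega))$ is continuous in $\omega>0$.

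We write $\sinc z=\sin z/z$. The letters $C$ and $c$ denote positive constants whose values may change. They are absolute, except in the proofs of Theorems \ref{thm:exact} and \ref{thm:exactlow}, where they may depend on $f$, $a$ and $\delta$.

\section{Estimation from Thinned Counts}

This section constructs unbiased estimators for averages of functions of the score and bounds their variance. Positive definiteness enters only through the following inequality. It says that no point can be very similar to many points of low score.

\begin{Proposition}\label{prop:hub}
For every similarity kernel, every $\PM$ and every $x\in\mathcal X$,
\[
\E\frac{k(x,Y)^2}{\eta(Y)}\le1.
\]
\end{Proposition}
\begin{proof}
For $\delta>0$ let $b(y)=\mathbf 1[\eta(y)\ge\delta]\,k(x,y)/\eta(y)$ and $S=\E[b(Y)k(x,Y)]=\E[b(Y)^2\eta(Y)]$. By the Cauchy--Schwarz inequality and $k\ge0$,
\[
S^2=\big\langle\phi(x),\E[b(Y)\phi(Y)]\big\rangle^2
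\le\E[b(Y)b(Y')k(Y,Y')]
\le\E\Big[\frac{b(Y)^2+b(Y')^2}2\,k(Y,Y')\Big]=S.
\]
Hence $S\le1$, and we let $\delta\to0$.
\end{proof}

Call $g$ \emph{admissible} if it is entire, even, real on $\Real$ and of exponential type. For such a function $g(u)=\sum_la_lu^{2l}$ and an integer $M\ge0$ we put
\[
\hat g(M)=\sum_{l=0}^Ma_l\,M(M-1)\cdots(M-l+1).
\]
Then $\E\,\hat g(M)=g(u)$ for $M\sim\Poi(u^2)$. We denote the variance of this estimate by $v(u)$.

Algorithm \ref{alg} turns similarities into Poisson counts by keeping each training point with probability equal to its similarity to a test point. Given $y_i$, the count $M_i$ has the law $\Poi(s\eta(y_i))$. From now on $U=\sqrt{s\eta(Y)}$.

\begin{algorithm}[ht]
\caption{Estimating $\E\,g(U)$ from thinned counts}\label{alg}
\begin{algorithmic}[1]
\Require intensity $s$, number of test points $m$, admissible function $g$
\State Draw $T\sim\Poi(s)$ and independent samples $x_1,\dots,x_T,y_1,\dots,y_m$ from $\PM$
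\For{$i\gets1,\dots,m$}
\State Toss independent coins with success probabilities $k(x_1,y_i),\dots,k(x_T,y_i)$
\State Set $M_i\gets$ the number of successes
\EndFor
\State \Return $\hat\theta=\frac1m\sum_{i=1}^m\hat g(M_i)$
\end{algorithmic}
\end{algorithm}

\subsection{The Variance Inequality}

All counts are computed from the same training points, and they can be strongly dependent.

\begin{Theorem}\label{thm:var}
For every similarity kernel, the output of Algorithm \ref{alg} has mean $\E\,g(U)$ and satisfies
\[
\Var\hat\theta\le\frac{\E\,v(U)+\Var g(U)}m+\frac{\E[U^2v(U)]}s
+\frac{\big(\E\,g'(U)^2\big)^{1/2}\;\E|Ug'(U)|}{4\sqrt s}.
\]
\end{Theorem}
\begin{proof}
Write $g(u)=G(u^2)$. Fix two test points $y,y'$ with counts $M,M'$, and put $\lambda=s\eta(y)$, $\lambda'=s\eta(y')$ and $\rho=s\,\E[k(X,y)k(X,y')]$. Since $T$ is Poisson,
\[
\E\big[(1+\alpha)^M(1+\beta)^{M'}\big]=\exp(\lambda\alpha+\lambda'\beta+\rho\alpha\beta).
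\]
We read off the joint factorial moments and sum them against the coefficients of $G$. This gives
\[
\E[\hat g(M)\hat g(M')]=\sum_{j\ge0}\frac{\rho^j}{j!}\,G^{(j)}(\lambda)\,G^{(j)}(\lambda').
\]
All sums converge absolutely, because $((2l)!\,|a_l|)^{1/l}$ is bounded. Define
\[
h_j(y)=\frac{\lambda^{j/2}G^{(j)}(\lambda)}{\sqrt{j!}},\qquad
r(y,y')=\frac{\E[k(X,y)k(X,y')]}{\sqrt{\eta(y)\eta(y')}}.
\]
Then $0\le r\le1$, as $k^2\le k$. The same calculation with $M'=M$ and $\rho=\lambda'=\lambda$ shows that $v(\sqrt\lambda)=\sum_{j\ge1}h_j(y)^2$. The test points are independent, so
\[
\Cov\big(\hat g(M_1),\hat g(M_2)\big)=\sum_{j\ge1}\E\big[r(Y,Y')^jh_j(Y)h_j(Y')\big].
\]

We first treat $j\ge2$. Proposition \ref{prop:hub} and the Cauchy--Schwarz inequality give $\E[k(x,Y')k(x',Y')/\eta(Y')]\le1$ for all $x,x'$. Therefore
\[
\E\,r(y,Y')^2=\frac1{\eta(y)}\,\E\Big[k(X,y)k(X',y)\,\frac{k(X,Y')k(X',Y')}{\eta(Y')}\Big]\le\eta(y).
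\]
Using $r^j\le r^2$ and $2|h_j(y)h_j(y')|\le h_j(y)^2+h_j(y')^2$, we bound the $j$-th term by $\E[\eta(Y)h_j(Y)^2]$. These terms sum to at most $\E[U^2v(U)]/s$.

The term $j=1$ equals $\E\,b(X)^2$, where $b(x)=\E[k(x,Y)h_1(Y)/\sqrt{\eta(Y)}]$. Proposition \ref{prop:hub} gives $\sup|b|\le(\E\,h_1(Y)^2)^{1/2}$, and Fubini's theorem gives $\E|b(X)|\le\E[|h_1(Y)|\sqrt{\eta(Y)}]$. Since $h_1(Y)=g'(U)/2$, the product of these two bounds is the last term in the theorem.

Finally $\Var\hat g(M_1)=\E\,v(U)+\Var g(U)$, which accounts for the first term.
\end{proof}

In our applications $v$ is exponentially large in the type of $g$, while $g'$ is not. The overlap of neighborhoods adds only the last term, in which $v$ does not appear. This is why the limit in (A) is the same for all rich kernels. The function $v$ is controlled as follows.

\begin{Proposition}\label{prop:v}
Let $u>0$, let $Z$ be a standard complex Gaussian, and let $z$ be a square root of $u^2+uZ$ with nonnegative real part. Then
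\[
v(u)=\E|g(z)-g(u)|^2\le\E|g(z)|^2,\qquad|z-u|\le|Z|,\qquad|\Imag z|\le|Z|/2.
\]
If $\Omega\ge1$ and $|g'(u+\zeta)|\le b\,\Omega\,(1+|\zeta|)^4e^{4\Omega|\zeta|}$ for all complex $\zeta$, then $v(u)\le Ce^{20\Omega^2}b^2$.
\end{Proposition}
\begin{proof}
Expand $g(z)=G(u^2+uZ)$ in powers of $Z$. These are orthogonal with $\E|Z|^{2j}=j!$, so the first claim follows from the series for $v$ in the previous proof. The other two follow from $|z+u|\ge u$ and
\[
u^2|Z|^2=|z-u|^2|z+u|^2=(|z|^2-u^2)^2+4u^2(\Imag z)^2.
\]
For the last claim we integrate $g'$ from $u$ to $z$ and obtain $v(u)\le b^2\Omega^2\,\E[(1+|Z|)^{10}e^{8\Omega|Z|}]$. Now use $8\Omega|Z|\le18\Omega^2+\frac89|Z|^2$ and the fact that $|Z|^2$ is exponential with mean one.
\end{proof}

\section{Sublinear Calibration of EXPoSE}

We apply Algorithm \ref{alg} with three choices of $g$. To respect a budget of $t$ samples, each estimator returns zero if $T+m>t$.

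We begin with a single threshold. Let $f$ be even and continuous with compact support, let $a>0$, and define
\[
\tau_t=\frac a{t\log t},\qquad\theta_t(\PM)=\E f\Big(\sqrt{\eta(X)/\tau_t}\Big).
\]

\begin{Theorem}\label{thm:exact}
There is an estimator based on $t$ samples with
\[
\limsup_{t\to\infty}\ \sup_{k,\PM}\ \E|\hat\theta-\theta_t(\PM)|\le\Err_{2\sqrt a}(f),
\]
where the supremum is over all similarity kernels and all distributions.
\end{Theorem}
\begin{proof}
Fix $\delta>0$. We take a good approximation to $f$ of type slightly below $2\sqrt a$, symmetrize it, and multiply it by $\sinc^2(\gamma z)$ with a small $\gamma$. By the continuity of $\Err_\omega(f)$ this yields $\omega<2\sqrt a$ and an admissible $g_0$ with
\[
\sup_\Real|f-g_0|\le\Err_{2\sqrt a}(f)+\delta,\qquad
|g_0(z)|\le Ce^{\omega|\Imag z|}(1+|z|)^{-2}.
\]
By Cauchy's estimate $g_0'$ obeys the same growth bound.

Let $m=\lceil t/\log t\rceil$ and $s=t-2m$, so that the budget is exceeded with probability $o(1)$. Put $\Lambda=(s\tau_t)^{-1/2}$ and $g(u)=g_0(\Lambda u)$. Then $\theta_t(\PM)=\E f(\Lambda U)$, and the bias is at most $\Err_{2\sqrt a}(f)+\delta$.

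We have $\Lambda^2=(1+o(1))(\log t)/a$. By Proposition \ref{prop:v} and $1+u\le(1+|z|)(1+|Z|)$,
\[
(1+u)^2v(u)\le C\,\E\big[(1+|Z|)^2e^{\omega\Lambda|Z|}\big]
\le C\Lambda^3e^{\omega^2\Lambda^2/4}=t^{\omega^2/(4a)+o(1)}.
\]
Moreover $|g(u)|\le C$, $|g'(u)|\le C\Lambda$ and $|ug'(u)|\le C$. As $\omega^2<4a$, Theorem \ref{thm:var} shows that the variance tends to zero uniformly in $k$ and $\PM$. It remains to let $\delta$ tend to zero slowly.
\end{proof}

For calibration, let $f$ decrease linearly from $1$ at $\sqrt{1-\epsilon}$ to $0$ at $\sqrt{1+\epsilon}$. Then $\theta_t(\PM)$ lies between $F((1-\epsilon)\tau_t)$ and $F((1+\epsilon)\tau_t)$, and $\Err_{2\sqrt a}(f)\to0$ as $a\to\infty$. The false alarm rate at a small threshold $\tau$ can thus be estimated, with any fixed slack and accuracy, from $\mathcal{O}\big(1/(\tau\log(1/\tau))\big)$ samples.

\subsection{The False Alarm Curve}

Let $\Omega\ge1$ and let $\psi=\frac3{2\pi}\sinc^4$, which is a probability density. The admissible function
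\[
g_R(u)=\int_{\Omega(u-R)}^{\Omega(u+R)}\psi(x)\,dx
\]
is a smoothed indicator of $[-R,R]$. We compute the counts once, with $m=s$, and for $R=\sqrt{s\tau}$ we set
\[
\hat F(\tau)=
\begin{cases}
0&\text{if }R<1/\Omega,\\
\frac1s\sum_i\hat g_R(M_i)&\text{if }1/\Omega\le R\le s^{1/3},\\
\frac1s\sum_i\mathbf 1[M_i+1\le R^2]&\text{if }R>s^{1/3}.
\end{cases}
\]

\begin{Proposition}\label{prop:oracle}
For every similarity kernel and every $\PM$,
\[
\E\dist(\hat F,F)\le C\bigg(\frac{\E\,\eta(Y)^{-1/2}}{\Omega\sqrt s}+\frac{e^{21\Omega^2}}{s^{1/3}}\bigg).
\]
\end{Proposition}
\begin{proof}
Note that $F(\tau)=\PM(U\le R)$ and $d\tau/\tau=2\,dR/R$, and that the first fraction equals $\E[1/(\Omega U)]$.

\emph{Small thresholds.} The range $R<1/\Omega$ contributes $2\,\E\log_+(1/(\Omega U))\le2\,\E[1/(\Omega U)]$.

\emph{Large thresholds.} For $M\sim\Poi(\lambda)$ we have $\E(M+1-\lambda)^2=\lambda+1$ and $\E[1/(M+1)]\le\min(1,1/\lambda)$. Hence
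\begin{equation}\label{eq:plain}
\E\big|\sqrt{M+1}-\sqrt\lambda\big|\le\E\frac{|M+1-\lambda|}{\sqrt{M+1}}\le\sqrt2.
\end{equation}
Let $F_s$ be the empirical distribution function of the true scores $\eta(y_i)$. By \eqref{eq:plain}, the range $R>s^{1/3}$ contributes at most $Cs^{-1/3}$ to $\E\dist(\hat F,F_s)$. It contributes at most $s^{-1/2}\log s$ to $\E\dist(F_s,F)$.

\emph{Middle thresholds.} Define
\[
\beta(R)=\E(1+\Omega|U-R|)^{-3},\qquad q(R)=\E(1+|U-R|)^{-3}\le\Omega^3\beta(R).
\]
The tails of $\psi$ show that the bias of $\hat F(\tau)$ is at most $C\beta(R)$. From $|\psi(z)|\le Ce^{4|\Imag z|}(1+|z|)^{-4}$ we get, for $u\ge0$,
\[
|g_R'(u+\zeta)|\le C\,\Omega\,(1+|\zeta|)^4e^{4\Omega|\zeta|}(1+|u-R|)^{-4}.
\]
With $A=e^{20\Omega^2}$, Proposition \ref{prop:v} gives $v(u)\le CA(1+|u-R|)^{-8}$. We insert these bounds into Theorem \ref{thm:var} and use $1+u\le(1+R)(1+|u-R|)$. Writing $D=(1+R)\sqrt{q(R)/s}$, we obtain
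\[
\Var\hat F(\tau)\le1/s+CA\big(D^2+D\,q(R)\big).
\]
Since $\sqrt{ADq}\le\Omega^3AD+q/\Omega^3$, it follows that
\[
\E|\hat F(\tau)-F(\tau)|\le s^{-1/2}+C\beta(R)+C\,\Omega^3AD.
\]
We integrate the three terms against $dR/R$ over $[1/\Omega,s^{1/3}]$. The first gives at most $s^{-1/2}\log(\Omega s)$. For the second, splitting the integral at $x=b/2$ shows that $\int_1^\infty(1+|b-x|)^{-3}dx/x\le C/b$ for all $b>0$. With $b=\Omega U$ this gives $C\,\E[1/(\Omega U)]$. For the third, $(1+R)/R\le2\Omega$ and $\int q\,dR\le1$, so that $\int_0^{s^{1/3}}\sqrt q\,dR\le s^{1/6}$. This term gives $C\Omega^4As^{-1/3}$.
\end{proof}

The choice $\Omega^2=\max(1,(\log s)/300)$ needs no knowledge of $\PM$ and yields an error of order $\E[\eta(Y)^{-1/2}]/\sqrt{s\log s}+s^{-1/4}$. If a bound on the effective size is known, we obtain the optimal rate for all sample sizes.

\begin{Theorem}\label{thm:curve}
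Let $N\ge2$ and $t\ge3$. For every similarity kernel there is an estimator based on $t$ samples such that, whenever $N(\PM)\le N$,
\[
\E\dist(\hat F,F)\le C\sqrt{\frac N{t\log(2+N^3/t)}}.
\]
\end{Theorem}
\begin{proof}
Let $s=m=\lfloor t/3\rfloor$ and $\ell=\log(2+N^3/s)$. The budget is exceeded with probability at most $e^{-s/3}$, and the error is then $H(\PM)\le\log N$. This contribution is at most $C\sqrt{N/(s\ell)}$.

If $s\le N^3$, we apply Proposition \ref{prop:oracle} with $\Omega^2=\max(1,\ell/300)$. We have $\E\,\eta(Y)^{-1/2}\le\sqrt N$ and
\[
e^{21\Omega^2}s^{-1/3}\le C(N^3/s)^{0.07-1/6}\sqrt{N/s}\le C\sqrt{N/(s\ell)}.
\]
If $s>N^3$, then $\ell\le\log3$, and we use the third formula for $\hat F$ at every threshold. By \eqref{eq:plain} and $|\log x|\le|x-1|/\sqrt x$ we have $\E\dist(\hat F,F_s)\le\sqrt2\,\E[1/U]\le\sqrt{2N/s}$. Markov's inequality gives $F(\tau)\le\min(1,N\tau)$. Hence
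\[
\E\dist(F_s,F)\le\int_0^1\sqrt{F(\tau)/s}\ \frac{d\tau}\tau\le\frac{2+\log N}{\sqrt s}.\qedhere
\]
\end{proof}

\subsection{The Kernel Entropy}

The mean log-score is a smoother quantity than the false alarm curve and can be estimated faster.

\begin{Theorem}\label{thm:entropy}
Let $N\ge2$ and $t\ge3$. For every similarity kernel there is an estimator based on $t$ samples such that, whenever $N(\PM)\le N$,
\[
\E\big(\hat H-H(\PM)\big)^2\le C\bigg(\Big(\frac N{t\log N}\Big)^2+\frac{\sqrt N}t\bigg).
\]
\end{Theorem}
\begin{proof}
Let $s=m=\lfloor t/3\rfloor$ and $\Omega^2=\max(1,(\log N)/40)$. Exceeding the budget costs at most $e^{-s/3}\log^2N\le C\sqrt N/s$. For $u>0$ define
\[
g(u)=\log u^2+\varrho(u),\qquad\varrho(u)=2\int_{\Omega u}^\infty\sinc^4(x)\,\frac{dx}x.
\]
The derivative $g'(u)=2(1-\sinc^4(\Omega u))/u$ is odd, entire and of exponential type, so $g$ extends to an admissible function. We return $\hat H=\log s-\hat\theta$.

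From $\sinc^4x\le\min(1,x^{-4})$ we get $0\le\varrho(u)\le\min\big((\Omega u)^{-2},2(\Omega u)^{-1}\big)$. Since $\E\,U^{-2}\le N/s$, the bias is at most $N/(\Omega^2s)$.

We now bound the terms in Theorem \ref{thm:var}. Treating $\Omega|z|\le1$ and $\Omega|z|>1$ separately shows that $|g'(z)|\le C\Omega e^{4\Omega|\Imag z|}/(1+|z|)$. By Proposition \ref{prop:v}, $(1+u)^2v(u)\le Ce^{20\Omega^2}\le C\sqrt N$. The terms containing $v$ are therefore at most $C\sqrt N/s$. Because $|g'(u)|\le2/u$ for $u>0$, the last term is at most $\sqrt N/s$. Finally, $\log x\le4x^{1/4}$ gives
\[
\Var g(U)\le2\,\E\log^2\eta(Y)+2\,\E\varrho(U)^2\le32\sqrt N+\frac{8N}{\Omega^2s}.
\]
After division by $m=s$ both summands are within the claimed bound.
\end{proof}

\section{Lower Bounds}

A rich kernel can imitate the equality kernel. Take $K$ \emph{sites} with pairwise similarities at most $\gamma$ and give them the probabilities $p_1,\dots,p_K$. The score of site $i$ lies in $[p_i,p_i+\gamma]$. Hence $N(\PM)\le K$, and both the false alarm curve and the entropy are within $\sum_ip_i\log(1+\gamma/p_i)\le K\gamma$ of their values under the equality kernel. Here $\gamma$ can be chosen as small as we like.

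\subsection{The Resolution Limit}

We use the following classical bound \cite[Chapter V]{Ach56}. If $h$ is real on $\Real$ and analytic with $|h|\le L$ in the strip $|\Imag z|<b$, then
\begin{equation}\label{eq:ach}
\Err_\omega(h)\le CLe^{-\omega b}.
\end{equation}

\begin{Theorem}\label{thm:exactlow}
For every rich similarity kernel and every sequence of estimators based on $t$ samples,
\[
\liminf_{t\to\infty}\ \sup_\PM\ \E|\hat\theta-\theta_t(\PM)|\ge\Err_{2\sqrt a}(f).
\]
\end{Theorem}
\begin{proof}
We may assume that $|f|\le1$ and $E:=\Err_{2\sqrt a}(f)>0$. Fix a small $\delta>0$ and choose $\omega'>\omega>2\sqrt a$ with $\Err_{\omega'}(f)\ge E-\delta$.

\emph{Two laws that agree on $B_\omega$.} By the Hahn--Banach theorem in $C_0(\Real)$ there is a signed measure $\nu$ of total variation one that annihilates $B_{\omega'}\cap C_0(\Real)$ and has $\int f\,d\nu\ge E-\delta$. Let $\chi\in B_{\omega'-\omega}$ be a Schwartz function with $0\le\chi\le1$ and with $\chi\ge1-\delta$ on the support of $f$. A suitable dilation of the squared Fourier transform of a smooth, even, compactly supported density has these properties.

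The measure $\chi\nu$ annihilates $B_\omega$, which contains the constants. The positive and negative parts of $2\chi\nu$ therefore have the same mass, and this mass is at most one. Adding the same atom to both, we get probability measures $\pi_+$ and $\pi_-$. They agree on $B_\omega$, their tails decay faster than every power, and
\[
\int f\,d\pi_+-\int f\,d\pi_-\ge2E-4\delta.
\]

\emph{Their Poisson mixtures are close.} Let $s=t+t/\log t$ and $\Lambda=(s\tau_t)^{-1/2}$. Draw $x$ from $\pi_\pm$, set $\lambda=x^2/\Lambda^2$, and let $p_\pm(j)=\E[e^{-\lambda}\lambda^j/j!]$. As a function of a complex $x$, the integrand has modulus at most $\exp(2(\Imag x)^2/\Lambda^2)$. By \eqref{eq:ach} with $b=\omega\Lambda^2/4$,
\[
|p_+(j)-p_-(j)|\le Ce^{-\omega^2\Lambda^2/8}=t^{-\omega^2/(8a)+o(1)}\le Ct^{-1/2-4\gamma}
\]
for all $j$ and some fixed $\gamma\in(0,1/10)$.

We modify the law of $\lambda$ in two steps. First we clamp $\lambda$ to $[1/t,t^\gamma]$, which changes each $p_\pm(j)$ by $\mathcal{O}(1/t)$. Then, with probability $\delta$, we replace $\lambda$ by a uniform element of $\{1,\dots,J\}$, where $J=\lceil t^{2\gamma}\rceil$. Call the resulting laws $\Pi_\pm$ and keep the notation $p_\pm$. The last display remains valid. In addition, $p_\pm(j)\ge cJ^{-3/2}$ for $j\le J$, and $\sum_{j>J}|p_+(j)-p_-(j)|=o(1/t)$. Consequently
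\begin{equation}\label{eq:hell}
s\sum_{j\ge0}\Big(\sqrt{p_+(j)}-\sqrt{p_-(j)}\Big)^2\le CJ^{5/2}t^{-8\gamma}+o(1)\to0.
\end{equation}

\emph{Two random distributions.} Let $(\lambda_i)$ be a Poisson process with intensity $(s/\lambda)\,\Pi_\pm(d\lambda)$ and let $S=\sum_i\lambda_i$. The expected number of its points is at most $st$. Outside an event of probability $o(1)$ we can thus assign them to distinct, uniformly random sites among $t^3$ sites with pairwise similarities at most $\tau_t/t$. Let $\PM$ give probability $\lambda_i/S$ to the site of $\lambda_i$.

If $|h|\le1$, then $\frac1s\sum_i\lambda_ih(\lambda_i)$ has mean $\int h\,d\Pi_\pm$ and variance at most $J/s$. In particular $S/s\to1$ in probability. Since $f$ is uniformly continuous with compact support, we obtain, again in probability,
\[
\theta_t(\PM)-\theta_\pm\to0,\qquad\text{where }\theta_\pm=\int f(\Lambda\sqrt\lambda)\,\Pi_\pm(d\lambda).
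\]
By construction, $\theta_+-\theta_-\ge(1-\delta)(2E-4\delta)-o(1)$.

\emph{They cannot be distinguished.} Draw $\Poi(S)$ samples from $\PM$. Their number has mean $s$ and variance at most $s(J+1)$, so it exceeds $t$ with probability $1-o(1)$. We run the estimator on the first $t$ of them.

Given $(\lambda_i)$, the site of $\lambda_i$ appears $\Poi(\lambda_i)$ times, independently for different $i$. The numbers of sites that appear exactly $j+1$ times, for $j\ge0$, are therefore independent Poisson variables with means $s\,p_\pm(j)/(j+1)$. By \eqref{eq:hell}, the Hellinger distance between their two joint laws tends to zero. Given these numbers, the sites and the order of the sample are uniformly random under both signs. The two laws of the sample thus have total variation distance $o(1)$.

It follows that the expected error is at least $(\theta_+-\theta_-)/2-o(1)$ under one of the two signs. We conclude by letting $\delta\to0$.
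\end{proof}

\subsection{The False Alarm Curve}

For probability vectors $p,p'$ of length $N$, let $\|p-p'\|_{\mathrm{sort}}$ be the $\ell_1$ distance between their sorted versions. With $D_p(x)=\#\{i:p_i>x\}$ it equals $\int_0^1|D_p-D_{p'}|\,dx$. Han, Jiao and Weissman \cite[Theorem 1]{HJW18} proved that for large $N$ and $t\ge CN/\log N$, every estimator based on $t$ samples satisfies
\begin{equation}\label{eq:hjw}
\sup_p\E\|\hat p-p\|_{\mathrm{sort}}\ge c\sqrt{N/(t\log t)}.
\end{equation}

\begin{Theorem}\label{thm:curvelow}
Let $k$ be a rich similarity kernel, let $N\ge C$ be an integer and let $t\ge CN/\log N$. Every estimator based on $t$ samples satisfies
\[
\sup_{N(\PM)\le N}\E\dist(\hat F,F)\ge c\sqrt{\frac N{t\log(2+N^3/t)}}.
\]
\end{Theorem}
\begin{proof}
It suffices to treat the equality kernel on $N$ sites. Let $F_p$ be the false alarm curve of $p$. With $h(x)=\int_0^x\operatorname{sign}(D_p-D_{p'})$ we have
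\[
\|p-p'\|_{\mathrm{sort}}=\int\frac{h(\tau)}\tau\,d(F_p-F_{p'})(\tau)\le2\dist(F_p,F_{p'}),
\]
because $h(\tau)/\tau$ is $2$-Lipschitz in $\log\tau$. Choosing $\hat p$ so that $F_{\hat p}$ is nearly closest to $\hat F$ gives $\|\hat p-p\|_{\mathrm{sort}}\le4\dist(\hat F,F_p)$, up to an arbitrarily small term. For $t\le N^2$ the claim now follows from \eqref{eq:hjw}.

For $t>N^2$ we put $y=\sqrt{N^3/t}<\sqrt N$ and
\[
L=\lceil2\log_2(1+y)\rceil+1,\quad b=\lceil y\sqrt L\rceil,\quad
W=\Big\lfloor\frac N{2b}\Big\rfloor,\quad K=2Wb,\quad\Delta=\frac13\sqrt{\frac N{tL}}.
\]
Then $b\le(1+y)\sqrt L\le2^{L-1}$, $N/2\le K\le N$ and $W(L+1)\Delta\le1/3$.

We divide $K$ sites into $W$ groups of $b$ pairs. A pair in group $w$ receives the probabilities $(1\pm\xi)/K$, where $\xi=((w-1)(L+1)+j)\Delta$ and $j\in\{0,\dots,L\}$. Each group draws an independent uniform parity. Each of its pairs then independently draws an index $j$ of this parity, with probability $2^{1-L}\binom Lj$.

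Fix all pairs but one and let $P_\xi$ be the law of the $t$ samples. Its $L$-th derivative in $\xi$ is $P_\xi$ times $L!$ times the $L$-th elementary symmetric polynomial in the $t$ values of $\partial_\xi\log p$. These values are independent and centered, with variance $2/(K(1-\xi^2))\le9/N$. Hence
\[
\|\partial_\xi^LP_\xi\|_1\le L!\binom tL^{1/2}(9/N)^{L/2}\le(9Lt/N)^{L/2}=\Delta^{-L}.
\]
The even and the odd mixture for this pair differ by $2^{1-L}$ times an $L$-th finite difference of step $\Delta$. Their total variation distance is therefore at most $2^{-L}$. Changing the $b$ pairs of a group one at a time, we see that flipping its parity moves the law of the sample by at most $1/2$. Every guess of this parity is thus wrong with probability at least $1/4$.

Let $I_w$ be the interval spanned by the possible values of $(1+\xi)/K$ in group $w$. These intervals are disjoint, and the restriction of $D_p$ to $I_w$ depends on group $w$ only. Any even and any odd configuration give restrictions at $L^1$ distance at least $b\Delta/K$. We guess the parity of the configuration closest to $D_{\hat p}$. A wrong guess implies an error of at least $b\Delta/(2K)$ on $I_w$. Therefore $\E\|\hat p-p\|_{\mathrm{sort}}\ge Wb\Delta/(8K)=\Delta/16$. Since $L\le C\log(2+N^3/t)$, this is the claim.
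\end{proof}

\begin{Corollary}\label{cor:data}
For every similarity kernel, the false alarm curve of a dataset of $n$ points can be estimated with expected error $\epsilon\le1$ by reading $\mathcal{O}(n/(\epsilon^2\log n))$ points. There is an $\epsilon_0>0$ such that, for every rich similarity kernel, expected error $\epsilon_0$ on all datasets requires reading $cn/\log n$ points.
\end{Corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:curve} with $N=n$. If the bound exceeds $n$, we read all the data.

For the lower bound let $n$ be large, $t=\lfloor c_1n/\log n\rfloor$ and $N=\lfloor c_2t\log t\rfloor$. We fix $c_2$ such that \eqref{eq:hjw} applies. Its right side is then at least a constant $6\epsilon_0$ that does not depend on $c_1$. Let the dataset consist of $n$ independent samples from $p$. Its empirical vector has expected $\ell_1$ distance at most $\sqrt{N/n}$ from $p$, which is below $\epsilon_0$ for small $c_1$. Any $t$ adaptively chosen entries of the dataset are independent samples from $p$. An algorithm with error $\epsilon_0$ would thus estimate $p$ with sorted error below $6\epsilon_0$, contradicting \eqref{eq:hjw}.
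\end{proof}

\subsection{The Kernel Entropy}

The second term in Theorem \ref{thm:entropy} comes from distributions in which one light point is weakly similar to all others.

\begin{Theorem}\label{thm:entropylow}
Let $N\ge C$ be an integer, let $t\ge CN/\log N$, and let $k(x,y)=e^{-\|x-y\|^2/2}$ on $\Real^d$ with $d\ge\log^2N$. Every estimator based on $t$ samples satisfies
\[
\sup_{N(\PM)\le N}\E\big(\hat H-H(\PM)\big)^2\ge c\bigg(\Big(\frac N{t\log N}\Big)^2+\frac{\sqrt N}t\bigg).
\]
\end{Theorem}
\begin{proof}
In this range, the minimax squared error for the Shannon entropy on $N$ symbols is at least $c(N/(t\log N))^2$ \cite[Theorem 1]{WY16}. This bound carries over because $k$ is rich.

For the second term let $\QM$ be uniform on the cube $\{\pm\sqrt{(\log N)/d}\}^d$. Every vertex has similarity $\kappa=N^{-1/2}$ to the origin. Its expected similarity to $\QM$ is
\[
q=N^{-1}\cosh^d\big((\log N)/d\big)\in[1/N,2/N].
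\]
For $\alpha\in[\kappa,2\kappa]$ let $\PM_\alpha=\alpha\delta_0+(1-\alpha)\QM$. The vertices have score $\eta_1=\alpha\kappa+(1-\alpha)q\in[(2-\alpha)/N,4/N]$, and the origin has score $\eta_0=\alpha+(1-\alpha)\kappa\ge\eta_1$. Hence $N(\PM_\alpha)\le N/2+1\le N$, and for large $N$,
\[
\frac d{d\alpha}H(\PM_\alpha)=\log\frac{\eta_1}{\eta_0}-\frac{(1-\alpha)(\kappa-q)}{\eta_1}-\frac{\alpha(1-\kappa)}{\eta_0}\le-\frac{\sqrt N}5.
\]
Compare $\alpha=\kappa$ with $\alpha=\kappa+\frac12\sqrt{\kappa/t}$. The entropies differ by at least $N^{1/4}/(10\sqrt t)$. The Kullback--Leibler divergence between the two laws of the sample is at most $1/2$, so their total variation distance is at most $1/2$. Le Cam's two-point bound gives a squared error of at least $c\sqrt N/t$.
\end{proof}

\subsection{Discussion}

The proof of Theorem \ref{thm:var} uses positive definiteness, and the fact that the test points follow $\PM$, only through Proposition \ref{prop:hub}. Let $k$ be any measurable function with values in $[0,1]$. Draw the test points from a distribution $\QM$ under which $\eta>0$, and suppose that
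\[
\sup_x\ \E_{Y\sim\QM}\frac{k(x,Y)^2}{\eta(Y)}\le\sigma
\]
for some $\sigma\ge1$. The last two terms in Theorem \ref{thm:var} then grow by a factor of at most $\sigma$. Consequently Proposition \ref{prop:oracle} holds for the curve $\QM(\eta(Y)\le\tau)$, with its second term multiplied by $\sigma$.

This has two uses. First, if anomalies make up a fraction $1/\sigma$ of the training distribution, then their law satisfies $\QM\le\sigma\PM$, and the condition holds for every similarity kernel. Given labeled test points, the detection rate can then be estimated in the same way as the false alarm rate.

Second, consider the kernel $\mathbf 1[\|x-y\|\le1]$ behind distance-based outliers \cite{KN98}, which is not positive definite. A unit ball in $\Real^d$ can be split into $5^d$ sets of diameter at most one, and each contributes at most one to the expectation above. We can thus take $\sigma=5^d$, and $\mathcal{O}(n/\log n)$ samples give any fixed accuracy when $d\le(\log n)/20$. In slightly higher dimension the saving disappears.

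\begin{Proposition}
For the kernel $\mathbf 1[\|x-y\|\le1]$ in dimension $d\ge C\log n$, every algorithm that reads at most $n/2$ points has $\E\dist(\hat F,F)\ge(\log2)/4$ on some dataset of $n$ points.
\end{Proposition}
\begin{proof}
Random sign vectors show that there are $n$ unit vectors with pairwise distances greater than one. All their scores equal $1/n$. Replacing a random one of them by the origin makes every score at least $2/n$, which moves the curve by at least $\log2$. The algorithm sees the replacement with probability at most $1/2$.
\end{proof}

\section{Conclusion}

We determined how much data is needed to calibrate EXPoSE. Unlike an additive approximation of the kernel mean map, calibration cannot be done with a constant number of samples. It takes $\Theta(n/\log n)$ points in the worst case, a logarithmic factor fewer than one needs to estimate a single score to constant relative error. For the distribution of the scores, no similarity kernel is harder than the equality kernel. This holds for the minimax rate of the whole curve and for the exact limiting error at a threshold. For the entropy, overlapping neighborhoods add a term $\sqrt N/t$, and the Gaussian kernel attains it.

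Our bounds count samples. Algorithm \ref{alg} uses up to $t^2$ kernel evaluations, and we make no claim about optimal running time or about the gain at practical sample sizes. It remains open whether the Gaussian kernel allows the same accuracy in time nearly linear in the size of the sample.

\end{document}
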